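# Graphs of maximal monotone operators of type (D) are absolute retracts, with applications to variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, in an arbitrary real Banach space $X$, the graph of a maximal monotone operator of type (D) is a retract of $X\times X^*$ in the norm topology, and that its domain and range are absolute retracts. This covers the subdifferential of every proper lower semicontinuous convex function. The proof is an iterated regularization that runs continuously in a parameter. For infinite-dimensional $X$, we show that such a graph is homeomorphic to $X$ if and only if the density of the range does not exceed that of $X$. We apply the results to variational inequalities governed by operators of type (D), and we obtain norm-continuous versions of the Bishop–Phelps and Brøndsted–Rockafellar theorems. We also deduce that spatial numerical ranges are pathwise connected in every Banach space of real dimension at least two.

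**MSC:** Primary 47H05; 47J20; secondary 46B20; 47A12; 54C55

**Keywords:** monotone variational inequality; regularization; absolute retract; Bishop–Phelps theorem; numerical range

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $F:C\to X^*$ be monotone and hemicontinuous. For a datum $y\in X^*$, consider the problem of finding $x\in C$ such that

$$\langle v-x,\,Fx-y\rangle\ge0\quad\text{for all }v\in C.\tag{1.1}$$

Equivalently, $y\in Tx$, where $T=F+N_C$ and $N_C$ is the normal cone operator. The range of $T$ consists of the solvable data, and its graph consists of all pairs of a solution and a datum. We study the topology of these sets, which governs whether solutions can be made to vary continuously with the data.

In Hilbert space, Zhou, Zhou and Feng [1] solve (1.1) for strongly monotone $F$ and treat monotone $F$ by regularization. They start from Minty's theorem [2], by which the regularized inclusion

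$$y\in Tx+\lambda Jx,\qquad\lambda>0,\tag{1.2}$$

has exactly one solution. Here $J$ is the duality mapping, which is the identity in their setting. Minty's theorem also shows that $y\mapsto(x,y-\lambda Jx)$ is a homeomorphism onto the graph of $T$. After renorming, the same holds in reflexive spaces by a theorem of Rockafellar [3]. In other spaces this parametrization is unavailable.

**Example 1.1** Let $C$ be the unit ball of $c_0$, let $F=0$, and let $y=(2^{-n})$. All elements of $N_C(x)$ and $Jx$ have finite support. Hence neither (1.1) nor (1.2) has a solution.

The classical remedy, due to Bishop and Phelps [4] and Brøndsted and Rockafellar [5], is to perturb the datum slightly. Gossez [6] extended it to the class now called operators of type (D); see also [7–11]. These results treat one datum at a time. They do not say whether the perturbations can be chosen continuously, and restricting to a finite-dimensional subspace need not help.

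**Example 1.2** The normalized graph of $J$ is

$$\Pi(X)=\{(x,x^*):\|x\|=\|x^*\|=\langle x,x^*\rangle=1\}.$$

Let $X$ be the space of continuous functions on the circle, and let $E$ be the plane spanned by $\cos$ and $\sin$. The unit vectors of $E$ are $x_\theta=\cos(\cdot-\theta)$. Every measure norming $x_\theta$ is carried by $\{\theta,\theta+\pi\}$, so the norming measures of $x_\theta$ and $x_{\theta'}$ are at distance $2$ unless $\theta-\theta'\in\pi\mathbb Z$. Thus, if the first component of a norm-continuous path in $\Pi(X)$ stays in $E$, it is constant.

We recall the closest earlier results.

In 1968, Bonsall, Cain and Schneider [12] proved that spatial numerical ranges are connected. The underlying connectedness of $\Pi(X)$ is for the norm $\times$ weak$^*$ topology; see [13]. In 1977, Cain, Saunders and Schneider [14] showed that $\Pi(X)$ is homeomorphic to the unit sphere when $X$ is isomorphic to a Hilbert space. They deduced arcwise connectedness of numerical ranges in that case.

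More recently, De Bernardi and Veselý [15] proved pathwise connectedness of the set of support points of a bounded closed convex set in dimension at least two. Building on a parametric variational principle of Georgiev [16], Veselý [17] proved that the domain of a subdifferential is always pathwise connected. He obtained the same for the range when $X$ has an equivalent Fréchet smooth norm. De Bernardi [18] established higher connectedness properties of support points and, under additional hypotheses, of support functionals and subdifferential graphs.

To our knowledge, the following has not been answered even for $T=J$ with the origin removed, that is, for $\Pi(X)$.

**Question** In an arbitrary Banach space, can the point and the functional be moved together, continuously in norm, along the graph of a subdifferential? How much of Minty's description of the graph survives?

We answer this for all maximal monotone operators of type (D). The graph is always a retract of $X\times X^*$ (Theorem 3.2). In infinite dimensions, the only obstruction to its being homeomorphic to $X$ is the density of the range (Theorem 3.5). Both results come from a selection theorem (Theorem 3.1), which solves (1.2) approximately and continuously by points lying exactly on the graph. No reflexivity, separability or smoothness is assumed.

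The selection theorem combines three earlier ideas. The convex function behind Lemma 3.1 appears in the work of Simons and Zălinescu [19]. Repeating an approximate regularization with geometrically decreasing errors is the method that Marques Alves and Svaiter [7] use at a single point. Alternating convex hulls with continuous selections goes back to Michael [20].

Section 2 lists the tools we use. Section 3 contains the main theorems. Section 4 applies them to (1.1), to convex minimization and to numerical ranges.

## 2 Preliminaries

Unless stated otherwise, $X$ is a nonzero real Banach space, and topological terms refer to norm topologies. We write $\operatorname{dens}M$ for the least cardinality of a dense subset of $M$. On $Z=X\times X^*$ put

$$\|(x,x^*)\|=(\|x\|^2+\|x^*\|^2)^{1/2},\qquad q(x,x^*)=\langle x,x^*\rangle,\qquad r(z)=q(z)+\tfrac12\|z\|^2 .$$

Then $q(z+w)=q(z)+B(z,w)+q(w)$, where $B$ is a symmetric bilinear form with $|B(z,w)|\le\|z\|\|w\|$. We also have $|q(z)|\le\frac12\|z\|^2$ and

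$$(\|x\|-\|x^*\|)^2\le2r(x,x^*),\tag{2.1}$$

$$|r(z)-r(w)|\le\|z-w\|(\|z\|+\|w\|).\tag{2.2}$$

The equality $r(x,x^*)=0$ means that $-x^*\in Jx$, where $J=\partial(\frac12\|\cdot\|^2)$. Thus, for $x^*\in Tx$, the number $r(\lambda x,x^*-y)$ measures the error in (1.2).

We denote the graph, domain and range of $T:X\rightrightarrows X^*$ by $G(T)$, $D(T)$ and $R(T)$. Recall that $T$ is

(i) *monotone* if $q(z-w)\ge0$ for all $z,w\in G(T)$;

(ii) *maximal monotone* if it is monotone and has no proper monotone extension;

(iii) *of type (D)* if it is maximal monotone and

$$\inf_{(u,u^*)\in G(T)}\langle x^{**}-u,\,x^*-u^*\rangle\le0\quad\text{for all }(x^{**},x^*)\in X^{**}\times X^*.$$

The condition in (iii) is usually called (NI). It is equivalent to Gossez's original definition by [9]. Subdifferentials of proper lower semicontinuous convex functions are of type (D), as are all maximal monotone operators on reflexive spaces [6, 11].

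**Lemma 2.1** (see [8, Theorem 3.6] and [10]) *A maximal monotone operator $T$ is of type (D) if and only if $\inf_{w\in G(T)}r(w-a)=0$ for every $a\in Z$.*

For maximal monotone $T$, put

$$\Phi_T(z)=\sup_{w\in G(T)}\bigl(-q(z-w)\bigr).$$

This is the Fitzpatrick function of $T$ minus $q$. It is lower semicontinuous. By maximality, it takes values in $[0,\infty]$ and vanishes exactly on $G(T)$.

A family $(W_p)_{p\in P}$ of nonempty subsets of a Banach space, indexed by a metric space, is *lower semicontinuous* if $\operatorname{dist}(w,W_p)\to0$ whenever $p\to p_0$ and $w\in W_{p_0}$. A family of operators is called lower semicontinuous if the family of their graphs is.

For $s,t>0$, let $T^{s,t}$ be the operator with graph $\{(su,tu^*):(u,u^*)\in G(T)\}$. This rescaling preserves type (D). It also preserves lower semicontinuity of a family when $s$ and $t$ depend continuously on $p$.

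**Lemma 2.2** (see [21]) *If $(W_p)_{p\in P}$ is lower semicontinuous, there is a continuous mapping $z$ with $z(p)\in\overline{\operatorname{conv}}\,W_p$ for every $p$.*

A nonempty metric space $M$ is an *absolute retract* (AR) if every continuous mapping from a closed subset of a metric space into $M$ extends continuously to the whole space. Every AR is contractible and locally pathwise connected.

**Lemma 2.3** (see [22, 23]) *Nonempty convex subsets and contractible open subsets of Banach spaces are ARs. So are unit spheres of infinite-dimensional Banach spaces, and retracts of ARs.*

**Lemma 2.4** (see [21, 24])

(a) (Bartle–Graves) *The quotient mapping of a Banach space by a closed subspace has a continuous right inverse.*

(b) (Josefson–Nissenzweig) *If $\dim X=\infty$, then $X^*$ contains a weak$^*$ null sequence of unit vectors.*

Given a cover $\mathcal U$ of $M$, two mappings into $M$ are *$\mathcal U$-close* if their values at each point lie in a common member of $\mathcal U$. An indexed family of sets is *discrete* if each point has a neighborhood meeting at most one of them. The next lemma is Toruńczyk's theorem.

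**Lemma 2.5** (see [25], and [26] for this formulation) *Let $\tau$ be an infinite cardinal, and let $M$ be a complete AR with $\operatorname{dens}M\le\tau$. Suppose that the following hold for every open cover $\mathcal U$ of $M$.*

(T1) *For every $m\ge0$ and all continuous $f_\gamma:[0,1]^m\to M$, $\gamma<\tau$, there are continuous $g_\gamma$, $\mathcal U$-close to $f_\gamma$, whose images form a discrete family in $M$.*

(T2) *There are continuous $g_n:M\to M$, $n\ge1$, $\mathcal U$-close to the identity, whose images form a locally finite family in $M$.*

*Then $M$ is homeomorphic to $\ell^2(\tau)$. Every infinite-dimensional Banach space of density $\tau$ is also homeomorphic to $\ell^2(\tau)$.*

## 3 Main results

For $T$ of type (D), $a\in Z$ and $\delta>0$, define

$$W_T(a,\delta)=\{w\in G(T):r(w-a)<\delta\},\qquad K_T(a,\delta)=\overline{\operatorname{conv}}\,W_T(a,\delta).$$

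These sets are nonempty by Lemma 2.1. Their diameters need not tend to zero with $\delta$. Nevertheless, $\Phi_T$ is small on all of $K_T(a,\delta)$.

**Lemma 3.1** *Let $T$ be of type (D). Every $z\in K_T(a,\delta)$ satisfies*

$$\Phi_T(z)+r(z-a)\le\delta,\tag{3.1}$$

$$\|z-a\|^2\le2\delta+2\Phi_T(a),\tag{3.2}$$

$$\|z-a\|\le(1+\sqrt2)\operatorname{dist}(a,G(T))+\sqrt{2\delta}.\tag{3.3}$$

*Inequalities (3.2) and (3.3) also hold whenever $\delta\ge0$, $z\in G(T)$ and $r(z-a)\le\delta$.*

*Proof* Let $z=\sum_it_iw_i$ be a convex combination of points of $W_T(a,\delta)$, and put $V=\sum_it_iq(w_i-z)$. Expanding the quadratic form gives

$$\sum_it_iq(w_i-b)=V+q(z-b)\qquad(b\in Z).$$

For $b\in G(T)$ the left side is nonnegative, so $\Phi_T(z)\le V$. Taking $b=a$ and using the convexity of $\|\cdot\|^2$, we get

$$V+r(z-a)\le\sum_it_ir(w_i-a)<\delta.$$

This proves (3.1) on the convex hull. It passes to the closure by lower semicontinuity.

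Now let $z\in G(T)$ and $r(z-a)\le\delta$, and put $s=\|z-a\|$. Then

$$\tfrac12s^2\le\delta-q(z-a)\le\delta+\Phi_T(a),$$

which is (3.2). For $w\in G(T)$ and $d=\|a-w\|$, monotonicity gives

$$0\le q(z-w)=q(z-a)+B(z-a,a-w)+q(a-w)\le\delta-\tfrac12s^2+sd+\tfrac12d^2.$$

Thus $(s-d)^2\le2d^2+2\delta$, and (3.3) follows. Both inequalities pass to $K_T(a,\delta)$ because closed balls are closed and convex. $\square$

**Theorem 3.1** *Let $P$ be a metric space, and let $(T_p)_{p\in P}$ be a lower semicontinuous family of operators of type (D) on $X$. Let $a:P\to Z$ and $\varepsilon:P\to[0,\infty)$ be continuous, with $a(p)\in G(T_p)$ whenever $\varepsilon(p)=0$. Then there is a continuous $z:P\to Z$ such that*

$$z(p)\in G(T_p),\qquad r(z(p)-a(p))\le\varepsilon(p)\qquad(p\in P),\tag{3.4}$$

*and $z(p)=a(p)$ whenever $\varepsilon(p)=0$.*

*Proof* We first observe that, for continuous $b:P\to Z$ and $\eta:P\to(0,\infty)$, the family $W_{T_p}(b(p),\eta(p))$ is lower semicontinuous. Indeed, let $p_k\to p$ and $w\in W_{T_p}(b(p),\eta(p))$. There are $w_k\in G(T_{p_k})$ with $w_k\to w$, and by continuity $r(w_k-b(p_k))<\eta(p_k)$ for large $k$. Lemma 2.2 therefore gives a continuous selection of $K_{T_p}(b(p),\eta(p))$.

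Assume first that $\varepsilon>0$ everywhere. The function $d(p)=\operatorname{dist}(a(p),G(T_p))$ is upper semicontinuous. A partition of unity gives a continuous function $m\ge d$. Define $\delta:P\to(0,1]$ by

$$\sqrt\delta=\min\Bigl\{1,\frac{\varepsilon}{24m+33}\Bigr\}.$$

Starting with $z_0=a$, choose continuous mappings successively so that

$$z_{n+1}(p)\in K_{T_p}\bigl(z_n(p),4^{-n}\delta(p)\bigr),\qquad n\ge0.\tag{3.5}$$

For $n\ge1$, inequality (3.1) gives $\Phi_{T_p}(z_n(p))\le4^{1-n}\delta(p)$. Hence (3.2) gives, at every point of $P$,

$$\|z_{n+1}-z_n\|\le(10\cdot4^{-n}\delta)^{1/2}\le4\cdot2^{-n}\sqrt\delta .$$

Thus $z_n$ converges uniformly to a continuous mapping $z$, and $\|z-z_1\|\le4\sqrt\delta$. By lower semicontinuity, $\Phi_{T_p}(z(p))=0$, so $z(p)\in G(T_p)$.

By (3.1) and (3.3), we have $r(z_1-a)\le\delta$ and $\|z_1-a\|\le3m+2$. Consequently $\|z-a\|\le3m+6$, and (2.2) yields

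$$r(z-a)\le\delta+4\sqrt\delta\,(6m+8)\le\sqrt\delta\,(24m+33)\le\varepsilon.$$

In the general case, apply this construction on the open set $\{\varepsilon>0\}$ and put $z=a$ elsewhere. By (3.3), $\|z-a\|\le3d+\sqrt{2\varepsilon}$ on $P$. If $\varepsilon(p_0)=0$, then $d(p_0)=0$, so the right side tends to zero as $p\to p_0$. Hence $z$ is continuous at $p_0$ as well. $\square$

**Theorem 3.2** *Let $T$ be of type (D). There is a continuous retraction $\rho$ of $X\times X^*$ onto $G(T)$ such that*

$$\|\rho(a)-a\|\le3\operatorname{dist}(a,G(T))\qquad(a\in X\times X^*).$$

*In particular, $G(T)$ is an AR.*

*Proof* Apply Theorem 3.1 with $P=Z$, $T_p=T$, $a(p)=p$ and $\varepsilon(p)=\frac18\operatorname{dist}(p,G(T))^2$. The estimate follows from (3.3), since $\frac32+\sqrt2<3$. The last assertion follows from Lemma 2.3. $\square$

**Remark 3.1** By Lemma 2.1, type (D) cannot be replaced by maximal monotonicity in Theorem 3.1.

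**Remark 3.2** The retraction cannot in general be uniformly continuous. A reflexive space $X$ that is not isomorphic to a Hilbert space has an uncomplemented closed subspace $E$ [27]. A uniformly continuous retraction onto $G(N_E)=E\times E^\perp$ would give one from $X$ onto $E$. By [28], $E$ would then be complemented.

We next construct a substitute for the regularization path of [1, Theorem 3.2].

**Theorem 3.3** *Let $T$ be of type (D). There is a continuous mapping $(x,x^*):X^*\times(0,\infty)\to G(T)$ such that*

$$r\bigl(\lambda x(y,\lambda),\,x^*(y,\lambda)-y\bigr)\le\tfrac12\lambda^4.\tag{3.6}$$

*It has the following properties.*

(i) *If $y_0\in\overline{R(T)}$, then $x^*(y,\lambda)\to y_0$ as $(y,\lambda)\to(y_0,0)$.*

(ii) *If $y\in R(T)$ and $\mu=\inf\{\|u\|:y\in Tu\}$, then*

$$\|x(y,\lambda)\|\le\mu+\lambda,\qquad\|x^*(y,\lambda)-y\|\le\lambda(\mu+2\lambda).$$

*Moreover, $R(T)$ and $D(T)$ are ARs.*

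*Proof* Apply Theorem 3.1 to the family $T^{\lambda,1}$, with $a=(0,y)$ and $\varepsilon=\lambda^4/2$. Write the resulting mapping as $(\lambda x,x^*)$. This gives (3.6).

For every $(u,u^*)\in G(T)$, inequality (3.3) gives

$$\|x^*-y\|\le3(\lambda\|u\|+\|u^*-y\|)+\lambda^2.\tag{3.7}$$

Choosing $u^*$ close to $y_0$ proves (i). From (2.1) we also have

$$\|x^*-y\|\le\lambda\|x\|+\lambda^2.\tag{3.8}$$

If $y\in Tu$, then $\langle x-u,x^*-y\rangle\ge0$. So (3.6) implies

$$\lambda^2\|x\|^2+\|x^*-y\|^2\le\lambda^4+2\lambda\|u\|\|x^*-y\|\le\lambda^4+\lambda^2\|u\|^2+\|x^*-y\|^2.$$

Thus $\|x\|\le\|u\|+\lambda$. Together with (3.8), this proves (ii).

Let $P_0$ be a nonempty closed subset of a metric space $P$, and let $f:P_0\to R(T)$ be continuous. By Lemma 2.3, it has a continuous extension $\bar f:P\to X^*$. Put $g=f$ on $P_0$, and

$$g(p)=x^*\bigl(\bar f(p),\operatorname{dist}(p,P_0)\bigr)\qquad(p\notin P_0).$$

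Then $g$ takes values in $R(T)$ and is continuous by (i). Hence $R(T)$ is an AR.

For the domain, use the family $T^{1,\lambda}$ and $a=(v,0)$, $v\in X$. We obtain a continuous $\tilde x:X\times(0,\infty)\to D(T)$ with

$$\|\tilde x(v,\lambda)-v\|\le3(\|u-v\|+\lambda\|u^*\|)+\lambda^2\qquad((u,u^*)\in G(T)).$$

The same extension argument applies. $\square$

The graph of $J$ is a cone, so its contractibility alone says nothing about $\Pi(X)$. The error bound in (3.4) lets us avoid the vertex.

**Theorem 3.4** *The set $\Pi(X)$ is a retract of the open set $U=\{z\in Z:q(z)>0\}$. It is pathwise connected if $\dim X\ge2$, and it is an AR if $\dim X=\infty$.*

*Proof* Apply Theorem 3.1 with $P=U$, $T_p=J$, $a(p)=p$ and

$$\varepsilon(p)=\min\{\operatorname{dist}(p,G(J)),\,q(p)\}.$$

Since $r(0-p)=q(p)+\frac12\|p\|^2>\varepsilon(p)$, we have $z(p)\ne0$. As $\Pi(X)=\{w\in G(J):\|w\|=\sqrt2\}$, the mapping $\sqrt2\,z/\|z\|$ retracts $U$ onto $\Pi(X)$.

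A partition of unity gives a continuous $j:X\setminus\{0\}\to X^*$ with $\langle x,j(x)\rangle>0$. The homotopy $(x,(1-t)x^*+tj(x))$ stays in $U$. Therefore $U$ is homotopy equivalent to $X\setminus\{0\}$, and hence to the unit sphere. So $U$ is pathwise connected if $\dim X\ge2$, and it is an AR if $\dim X=\infty$, by Lemma 2.3. Both properties pass to retracts. $\square$

We can now determine when the topological conclusion of Minty's theorem holds in full. In finite dimensions it always does, by [2].

**Theorem 3.5** *Let $X$ be infinite-dimensional.*

(i) *If $T$ is of type (D), then $G(T)$ is homeomorphic to $X$ if and only if $\operatorname{dens}R(T)\le\operatorname{dens}X$.*

(ii) *The set $\Pi(X)$ is homeomorphic to $X$ if and only if $\operatorname{dens}X^*=\operatorname{dens}X$.*

*Proof* Put $\tau=\operatorname{dens}X$, and recall that $\operatorname{dens}X^*\ge\tau$. The set $R(T)$ is a continuous image of $G(T)$. By the Bishop–Phelps theorem, $\Pi(X)$ projects onto a dense subset of the dual unit sphere. Hence both conditions are necessary.

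We prove sufficiency in the two cases together. In case (i), let $M=G(T)$ and $\nu(z)=z$. In case (ii), let $T=J$, $M=\Pi(X)$ and $\nu(z)=\sqrt2\,z/\|z\|$. By Theorems 3.2 and 3.4, $M$ is a complete AR, and its density is at most $\tau$. It remains to verify (T1) and (T2).

Given an open cover $\mathcal U$ of $M$, put

$$\omega(z)=\tfrac12\sup_{O\in\mathcal U}\min\{1,\operatorname{dist}(z,M\setminus O)\}.$$

The function $\omega:M\to(0,1]$ is $1$-Lipschitz. The ball of $M$ with center $z$ and radius $\omega(z)$ lies in a member of $\mathcal U$.

*Step 1. Moving a mapping in a dual direction.* Let $P$ be a metric space, let $f=(x,y):P\to M$ be continuous, and put $b=\omega(f)/20$. Let $v:P\to X^*$ be continuous with $\|v\|\le b$, and let $0<c\le1$.

Apply Theorem 3.1 with $a=f+(0,v)$ and $\varepsilon=c^2b^2/2$. We obtain a continuous $\hat g=(x',y'):P\to G(T)$. By monotonicity,

$$q(\hat g-a)=q(\hat g-f)-\langle x'-x,v\rangle\ge-\langle x'-x,v\rangle.$$

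Therefore (3.4) gives

$$\|y'-y-v\|^2\le2\langle x'-x,v\rangle+c^2b^2.\tag{3.9}$$

By (3.3), $\|\hat g-f\|\le(2+\sqrt2)\|v\|+cb\le5b\le\frac14$. Thus $g=\nu(\hat g)$ is a well-defined continuous mapping into $M$, and $\|g-\hat g\|\le5b$. At each point of $P$ we have

$$\|g-f\|\le\tfrac12\omega(f),\qquad\omega(g)\le30b,\qquad\hat g=tg\ \text{ for some }t\in[\tfrac12,2].\tag{3.10}$$

In particular, $g$ is $\mathcal U$-close to $f$.

*Step 2. Property (T1).* Write $I=[0,1]^m$, and regard $\tau$ as an initial ordinal. Suppose that $g_\beta$ has been constructed for all $\beta<\gamma$. Put $f=f_\gamma$, $b=\omega(f)/20$, $c=1/100$ and

$$A=\bigcup_{\beta<\gamma}\{tw:t\in[\tfrac12,2],\ w\in g_\beta(I)\}.$$

The set $A-f(I)$ is a union of fewer than $\tau$ compact sets. It therefore has a $(c\min_Ib)$-net $N\subset Z$ of cardinality less than $\tau$.

For each $(u,u^*)\in N$, choose a unit vector $u'\in X$ with $\langle u',u^*\rangle\ge\frac12\|u^*\|$. The closed span of all the vectors $u$ and $u'$ is a proper subspace of $X$, since it is finite-dimensional or has density less than $\tau$. Choose a unit functional $e^*$ that vanishes on it. Apply Step 1 with $v=be^*$, and put $g_\gamma=g$.

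We claim that $\operatorname{dist}(\hat g,A)\ge cb$ on $I$. Otherwise, at some point of $I$, there is $(u,u^*)\in N$ with

$$\|\hat g-f-(u,u^*)\|<2cb.$$

Since $\langle u,e^*\rangle=0$, we get $\langle x'-x,v\rangle\le2cb^2$. By (3.9),

$$\|u^*-be^*\|\le\bigl(2c+\sqrt{4c+c^2}\bigr)b<b/4.$$

This forces $\|u^*\|>3b/4$. It also gives $\frac12\|u^*\|\le\langle u',u^*-be^*\rangle<b/4$, a contradiction.

The claim and (3.10) show that

$$\|g_\gamma(s)-g_\beta(s')\|\ge\frac{b(s)}{200}\ge\frac{\omega(g_\gamma(s))}{6000}\qquad(\beta<\gamma;\ s,s'\in I).$$

Since $\omega$ is $1$-Lipschitz, the ball with center $z\in M$ and radius $\omega(z)/20000$ meets at most one of the sets $g_\gamma(I)$. This proves (T1).

*Step 3. Property (T2).* Let $(e_k^*)$ be a weak$^*$ null sequence of unit functionals. For every finite-dimensional subspace $L\subset X^*$,

$$\liminf_k\operatorname{dist}(e_k^*,L)\ge\tfrac12.$$

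Otherwise, compactness gives $l\in L$ and $\theta<\frac12$ with $\|e_k^*-l\|\le\theta$ along a subsequence. Weak$^*$ lower semicontinuity of the norm then gives $\|l\|\le\theta$, whence $1\le2\theta$.

Passing to a subsequence, we may thus assume that $\operatorname{dist}(e_k^*,L_k)\ge\frac13$, where $L_k=\operatorname{span}\{e_i^*:i<k\}$. For an integer $k\ge1$ and $0\le\theta<1$, put

$$e^*(k+\theta)=(1-\theta)e_k^*+\theta e_{k+1}^*.$$

This curve is continuous, lies in the dual unit ball, and tends weak$^*$ to zero. Also,

$$\operatorname{dist}(e^*(k+\theta),L_k)\ge\max\Bigl\{\frac\theta3,\frac{1-\theta}3-\theta\Bigr\}\ge\frac1{15}.\tag{3.11}$$

Let $Y$ be the closure of $\bigcup_kL_k$. Let $\sigma$ be a continuous right inverse of the quotient mapping $\pi:X^*\to X^*/Y$. Then $h(y)=y-\sigma(\pi y)$ maps $X^*$ continuously into $Y$, and

$$h(y+v)=h(y)+v\qquad(v\in Y).\tag{3.12}$$

Fix $n\ge1$. For each $z=(x,y)\in M$, there is an integer $k\ge n$ such that

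$$\sup_{t\ge k}|\langle x,e^*(t)\rangle|<\frac1n,\qquad\operatorname{dist}(h(y),L_k)<\frac1n.$$

Both inequalities persist near $z$ and for larger $k$. Averaging these integers by a partition of unity gives a continuous $t_n:M\to[n,\infty)$ with

$$|\langle x,e^*(t_n(z))\rangle|<\frac1n,\qquad\operatorname{dist}\bigl(h(y),L_{\lfloor t_n(z)\rfloor}\bigr)<\frac1n.\tag{3.13}$$

Apply Step 1 to the identity of $M$, with $v(z)=b(z)e^*(t_n(z))$ and $c=1/n$. Denote the resulting mappings by $\hat g_n$ and $g_n$.

Suppose that the family $(g_n(M))$ is not locally finite. Then there are $n_j\to\infty$ and $z_j=(x_j,y_j)\in M$ such that $g_{n_j}(z_j)$ converges in $M$. By (3.10), $\liminf_jb(z_j)>0$. Also by (3.10), we may pass to a subsequence along which $\hat g_{n_j}(z_j)=(x_j',y_j')$ converges to some $(x',y')$.

Put $v_j=b(z_j)e^*(t_{n_j}(z_j))$ and $k_j=\lfloor t_{n_j}(z_j)\rfloor$. The sequence $(v_j)$ is bounded and weak$^*$ null, so $\langle x_j',v_j\rangle\to0$. By (3.13), $\langle x_j,v_j\rangle\to0$ as well. Hence (3.9) gives $y_j+v_j\to y'$, and (3.12) gives

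$$h(y_j)+v_j\to h(y')\in Y.$$

The distances from $h(y')$ and from $h(y_j)$ to $L_{k_j}$ both tend to zero. Thus $\operatorname{dist}(v_j,L_{k_j})\to0$. But this distance is at least $b(z_j)/15$ by (3.11), a contradiction. This proves (T2), and Lemma 2.5 finishes the proof. $\square$

**Remark 3.3** Since $R(J)$ is dense in $X^*$, all graphs of type (D) on $X$ are homeomorphic to $X$ exactly when $\operatorname{dens}X^*=\operatorname{dens}X$. This condition involves no smoothness: it holds for $\ell^1\oplus\ell^2(\mathbb R)$, which is not an Asplund space.

Without it, the graph need not be homeomorphic to any Banach space. If $C$ is the unit ball of $\ell^1$, then $G(N_C)$ is nonseparable, yet it has the separable open subset $\operatorname{int}C\times\{0\}$.

## 4 Applications

We first return to (1.1). The operator $F+N_C$ is maximal monotone by [3, Theorem 3]. It is of type (D) if $X$ is reflexive. In any Banach space, it is of type (D) if $F$ is the Gâteaux derivative of a continuous convex function on $X$, because it is then a subdifferential.

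We call $F$ *coercive* if there is $x_0\in C$ such that $\langle x-x_0,Fx\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $C$. This holds vacuously when $C$ is bounded.

**Theorem 4.1** *Let $C\subset X$ be nonempty, closed and convex. Let $F:C\to X^*$ be hemicontinuous and monotone, and assume that $F+N_C$ is of type (D). Then the set $S$ of data for which (1.1) is solvable is an AR. If $F$ is also coercive, the following hold.*

(i) *For every $t>0$, there are continuous mappings $\xi:X^*\to C$ and $\eta:X^*\to X^*$ such that $\|\eta(y)-y\|<t$ and $\xi(y)$ solves (1.1) with datum $\eta(y)$.*

(ii) *The set $S\cap N$ is dense in $N$ for every norm-closed affine subspace $N\subset X^*$ of finite codimension.*

*Proof* Apply Theorem 3.3 to $T=F+N_C$. It shows that $S=R(T)$ is an AR.

Let $F$ be coercive, and fix $y$. For $0<\lambda\le1$, write $x=x(y,\lambda)$ and $x^*=x^*(y,\lambda)$. By (3.7), $x^*$ stays bounded. By (3.6), $\langle x,x^*-y\rangle\le\frac12$. Since $x^*-Fx\in N_C(x)$,

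$$\langle x-x_0,Fx\rangle\le\langle x-x_0,x^*\rangle\le\tfrac12+\|y\|\|x\|+\|x_0\|\|x^*\|.$$

Thus $x$ stays bounded, and (3.8) gives $x^*\to y$ as $\lambda\to0$. Hence $S$ is dense in $X^*$.

By Theorem 3.3(i), there are an open cover $(V_i)$ of $X^*$ and numbers $\lambda_i>0$ such that $\|x^*(y,\lambda)-y\|<t$ whenever $y\in V_i$ and $0<\lambda\le\lambda_i$. Take a subordinate locally finite partition of unity $(\psi_i)$, and put $\lambda(y)=\sum_i\psi_i(y)\lambda_i$. Then $\lambda(y)\le\lambda_i$ for some $i$ with $y\in V_i$. So $\xi(y)=x(y,\lambda(y))$ and $\eta(y)=x^*(y,\lambda(y))$ satisfy (i).

For (ii), let $y\in N$. Let $Q$ be a bounded linear projection of $X^*$ with kernel $N-y$ and finite-dimensional range $L$. The continuous mapping

$$v\mapsto Q\bigl(y+v-\eta(y+v)\bigr)$$

sends $L$ into its closed ball of radius $\|Q\|t$. By Brouwer's theorem it has a fixed point $v$. Then $\eta(y+v)\in S\cap N$ and $\|\eta(y+v)-y\|\le(1+\|Q\|)t$. Since $t$ is arbitrary, (ii) follows. $\square$

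Next we consider convex minimization. Recall that $x^*\in\partial_\eta\varphi(x)$ means that $x$ minimizes $\varphi-x^*$ up to an error $\eta$. The following is the Brøndsted–Rockafellar theorem with continuous dependence in both variables.

**Theorem 4.2** *Let $\varphi:X\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, and let $P$ be a metric space. Let $(x,x^*):P\to Z$, $\eta:P\to[0,\infty)$ and $\alpha,\beta:P\to(0,\infty)$ be continuous. Assume that $x^*\in\partial_\eta\varphi(x)$ and $\eta<\alpha\beta$ on $P$. Then there is a continuous $(u,u^*):P\to Z$ such that*

$$u^*\in\partial\varphi(u),\qquad\|u-x\|<\alpha,\qquad\|u^*-x^*\|<\beta\quad\text{on }P.$$

*Proof* Put $T_p=(\partial\varphi)^{1/\alpha(p),\,1/\beta(p)}$, $a=(x/\alpha,x^*/\beta)$ and $\theta=\eta/(\alpha\beta)<1$. Adding the two subgradient inequalities gives $\langle x-v,x^*-v^*\rangle\ge-\eta$ for $v^*\in\partial\varphi(v)$. Hence $\Phi_{T_p}(a)\le\theta$.

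Apply Theorem 3.1 with $\varepsilon=(1-\sqrt\theta)^2/4$, and write the result as $(u/\alpha,u^*/\beta)$. Put $s=\|u-x\|/\alpha$ and $t=\|u^*-x^*\|/\beta$. By (3.2) and (2.1), $s^2+t^2\le2\theta+2\varepsilon$ and $|s-t|\le\sqrt{2\varepsilon}$. Therefore

$$\max\{s,t\}\le\sqrt{\theta+\varepsilon}+\sqrt{\varepsilon/2}<\sqrt\theta+2\sqrt\varepsilon=1.\qquad\square$$

The constraint set may also vary. Let $\mathcal C$ be the space of nonempty bounded closed convex subsets of $X$ with the Hausdorff metric. De Bernardi [29] constructed a continuous choice of support points on $\mathcal C$. The next result also chooses the support functional continuously, and close to a prescribed functional.

**Corollary 4.1**

(i) *For every $t>0$, there is a continuous $(x,x^*):\mathcal C\times X^*\to Z$ such that $\|x^*(C,y)-y\|<t$ and $x^*(C,y)$ attains its supremum on $C$ at $x(C,y)\in C$.*

(ii) *If $\dim X=\infty$ and $C\in\mathcal C$, then the set $\Sigma(C)$ of unit functionals attaining their supremum on $C$ is an AR. In particular, this holds for the norm-attaining unit functionals.*

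*Proof* (i) Let $(u,u^*)\in G(N_C)$, and let $C'$ be at Hausdorff distance less than $\delta$ from $C$. Choose $u'\in C'$ with $\|u'-u\|<\delta$. Then

$$\Phi_{N_{C'}}(u',u^*)\le\sup_{v\in C'}\langle v-u',u^*\rangle\le2\delta\|u^*\|.$$

Lemma 2.1 and (3.2) give

$$\operatorname{dist}\bigl((u,u^*),G(N_{C'})\bigr)\le\delta+2\sqrt{\delta\|u^*\|}.$$

Thus the family $(N_C)_{C\in\mathcal C}$ is lower semicontinuous.

Put $\lambda(C)=t/(2+2\sup_{v\in C}\|v\|)$. Apply Theorem 3.1 to $(N_C)^{\lambda(C),1}$ with $a=(0,y)$ and $\varepsilon=t^2/8$, and write the result as $(\lambda x,x^*)$. By (2.1), $\|x^*-y\|\le\lambda\|x\|+t/2<t$.

(ii) Let $x^*(y,\lambda)$ be given by Theorem 3.3 for $T=N_C$. By (3.8), there is $\lambda_0>0$ such that $\|x^*(y,\lambda)-y\|\le\frac12$ for all $y$ and all $\lambda\le\lambda_0$.

Let $f:P_0\to\Sigma(C)$ be continuous on a nonempty closed subset of a metric space $P$. By Lemma 2.3, it has a continuous extension $\bar f$ into the dual unit sphere. For $p\notin P_0$, normalize the nonzero functional

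$$x^*\bigl(\bar f(p),\min\{\lambda_0,\operatorname{dist}(p,P_0)\}\bigr).$$

By Theorem 3.3(i), this extends $f$ continuously with values in $\Sigma(C)$. $\square$

Finally, let $X$ be a real or complex Banach space, and let $A$ be a continuous mapping from its unit sphere into $X$. The *spatial numerical range* of $A$ is

$$V(A)=\{x^*(Ax):\|x\|=\|x^*\|=x^*(x)=1\}.$$

**Corollary 4.2** *If $X$ has real dimension at least two, then $V(A)$ is pathwise connected.*

*Proof* In the complex case, taking real parts of functionals identifies the admissible pairs isometrically with $\Pi(X_{\mathbb R})$, where $X_{\mathbb R}$ is the underlying real space. In either case the admissible pairs form a pathwise connected set, by Theorem 3.4. The mapping $(x,x^*)\mapsto x^*(Ax)$ is continuous on this set. $\square$

**Remark 4.1** Theorem 3.3 removes the Fréchet smoothness assumption from Veselý's theorem on the range of a subdifferential [17], and strengthens its conclusion to the AR property. Corollary 4.2 removes the assumption in [14] that $X$ is isomorphic to a Hilbert space.

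## 5 Conclusion

In a nonreflexive space, a regularized monotone inclusion may have no solution. For operators of type (D), however, its approximate solutions can be averaged and corrected continuously until they lie exactly on the graph. As a result, the graph, domain and range are absolute retracts in every Banach space. In infinite dimensions, a comparison of densities decides whether the graph is homeomorphic to the space.

The iteration (3.5) uses Michael's selection theorem at each step, so it is an existence method and not a numerical algorithm. We make no claim about the topology of maximal monotone graphs that are not of type (D).
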